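\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathscr{U}}
\newcommand{\cB}{\mathscr{B}}
\newcommand{\cQ}{\mathscr{Q}}
\newcommand{\cS}{\mathscr{S}}
\newcommand{\Wu}{\overline{W}}
\newcommand{\Wl}{\underline{W}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\half}{\tfrac12}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\bf Game representations for linear regulator problems\\ with nonconvex state constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dower, McEneaney, and Cantoni represented a linear regulator problem with a convex barrier on a ball as an unconstrained linear quadratic game whose upper and lower values agree. That theorem is extended here to nonconvex state constraints, and its limits are determined. Barriers are taken to be closed convex functions of finitely many, possibly indefinite, quadratics. For a controllable plant and a space of quadratics preserved by the Riccati equation, it is shown that the two values agree for every barrier built from that space if and only if a Jacobian rank condition holds. For the original problem on a ball, the convexity hypothesis is weakened to a spectral inequality, which is proved to be necessary for almost every terminal weight. Saddle points of the exact game are also characterized, and are expressed in state feedback form. Obstacle avoidance problems illustrate the results.
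\end{abstract}

\section{Introduction}

A finite horizon linear quadratic regulator (LQR) problem is solved by a single differential Riccati equation (DRE), which supplies both the optimal feedback and a proof of its global optimality. Once the state is constrained, the value function ceases to be quadratic. Dower, McEneaney, and Cantoni \cite{DMC19} recovered the DRE by writing a barrier for the constraint as a supremum of quadratics, and letting an adversary choose among those quadratics. For the running state cost $\frac K2|x|^2+\half\phi(|x|^2)$, with $\phi$ a convex barrier for a ball and
\begin{equation}\label{eq:old}
K+\phi'(0)\ge0,
\end{equation}
they proved that the upper and lower values of this game both equal the regulator value. They also obtained a saddle point when the adversary's actions are truncated, and a feedback form for it provided that a two point boundary value problem (TPBVP) has a unique solution.

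Inequality \eqref{eq:old} makes every penalty available to the adversary convex. This is not possible for obstacles, annular corridors, or minimum speeds. Barriers for such constraints are still suprema of quadratics, but the quadratics are indefinite, the DRE can escape in finite time, and the regulator problem can have several optimal controls. Equality of the two values is then a strong property: it reduces a nonconvex control problem to the maximization of a concave functional that is evaluated by one DRE.

This paper determines when that equality holds. The dynamics may vary in time, and the barrier may be a general closed convex function of finitely many quadratics, so that hard constraints are included. The central object is a linear space $\cS$ of quadratics that contains the data and is preserved by the DRE. If there is one point at which no nonconstant member of $\cS$ has zero gradient, then the upper and lower values agree at every initial state (Theorem~\ref{thm:value}). If there is no such point and the plant is controllable, then at every initial state some barrier built from $\cS$ produces a gap, which no other sup-of-quadratics representation of that barrier removes (Theorem~\ref{thm:rank}). It follows that, for arbitrary data, the lower value is the regulator value of $n+1$ copies of the plant sharing one barrier, where $n$ is the state dimension, and that $n$ copies do not suffice in general (Corollaries~\ref{cor:copies} and~\ref{cor:sharp}).

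The theorem of \cite{DMC19} is also sharpened in its own setting. The right-hand side of \eqref{eq:old} is lowered to $-\lambda$, where $\lambda>0$ is the first eigenvalue of an LQR problem, and the resulting inequality is shown to be necessary as well as sufficient, for every plant, every barrier, and almost every terminal weight (Theorem~\ref{thm:threshold}). Where the values agree, the exact game has a saddle point if and only if the initial state is strictly feasible, and a finite truncation then incurs no error (Theorem~\ref{thm:saddle}). Under \eqref{eq:old}, and more generally, unique solvability of the exact TPBVP is proved rather than assumed (Theorem~\ref{thm:feedback}).

Closely related works include \cite{DMC23,DC17,BD19,R72,HM76,MY00,GAPT26,KTD26}. The journal version \cite{DMC23} of \cite{DMC19} concerns a single norm bound, while \cite{DC17} admits time-varying dynamics and intersections of ellipsoids. Compact constraint sets on an infinite horizon are treated in \cite{BD19}, where the constraint is retained in the inner problem and a strict convexity hypothesis is imposed. Where the cost is convex in the control, equality of the values belongs to classical duality theory \cite{R72,HM76}, and no novelty is claimed for that part of Theorem~\ref{thm:value}. Duality for nonconvex problems with integral quadratic constraints is developed in \cite{MY00}. For pointwise constraints, \cite{GAPT26} interprets the semidefinite relaxation of motion planning among spherical obstacles as planning in a space of higher dimension, and uses this to analyze tightness; Corollary~\ref{cor:copies} is a statement of the same kind for general linear plants. Minimum acceleration motion under one separation constraint is analyzed in detail in \cite{KTD26}, with global optimality certified by a multiplier. Relative to these works, the contributions here are the rank condition, which is checked without solving the problem, and the two necessity theorems. Several ideas are borrowed. That uniqueness of best responses forces a minimax equality is a known principle \cite{Ric17}, and the perturbation argument used for it follows \cite[Chapter~VI]{ET76}. Subspaces closed under squaring are used to reduce semidefinite programs in \cite{PP20}. Strict interiority of barrier trajectories is derived from an integral bound on the multiplier in \cite{Mal23}, and Lemma~\ref{lem:finite} adapts that mechanism.

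The regulator problem is stated in Section~\ref{sec:problem}, and the games in Section~\ref{sec:games}. Section~\ref{sec:riccati} gives conditions that prevent the DRE from escaping. These yield values, saddle points, and feedback laws in Section~\ref{sec:values}, and their necessity is established in Section~\ref{sec:necessity}. Sections~\ref{sec:examples} and~\ref{sec:conc} contain examples and conclusions. Two routine proofs are deferred to an appendix.

Throughout, $\cQ$ is the finite dimensional space of real polynomials of degree at most two on $\R^n$, with any fixed norm, and $\nabla$ is the gradient in the state variable unless applied to $\Phi$. The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes the $\mathscr L_2$ norm of a function of time, the Frobenius norm of a matrix, or the norm of $\cQ$, while $\|\cdot\|_1$ is the $\mathscr L_1$ norm. For a convex function $F$, the effective domain, subdifferential, and conjugate are $\dom F$, $\partial F$, and $F^*$; standard facts about them are in \cite{R70}. The constant $C$ may change between occurrences.

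\section{Regulator problem with quadratic state constraints}\label{sec:problem}

Fix a horizon $t>0$, a weight $\kappa>0$, and continuous maps $s\mapsto A_s\in\R^{n\times n}$, $s\mapsto B_s\in\R^{n\times m}$ on $[0,t]$. For $x\in\R^n$ and $u\in\cU\doteq\mathscr L_2([0,t];\R^m)$, let $\xi=\chi(x,u)$ solve
\[
\dot\xi_s=A_s\xi_s+B_su_s,\qquad \xi_0=x.
\]
The regulator value and cost are
\begin{equation}\label{eq:value}
\Wu(x)\doteq\inf_{u\in\cU}\bar J(x,u),\qquad
\bar J(x,u)\doteq\int_0^t\Phi(g(s,\xi_s))\,ds+\tfrac\kappa2\|u\|^2+\Psi(\xi_t),
\end{equation}
in which $\Psi\in\cQ$ is convex, with Hessian $P$. The pair $(g,\Phi)$ is called a \emph{barrier}, and is always required to satisfy the following, with $\Theta\doteq\Phi^*$:
\begin{equation}\label{eq:standing}
\left\{\begin{array}{ll}
\textit{(i)}&g=(g_1,\dots,g_\ell),\text{ and each }s\mapsto g_i(s,\cdot)\text{ belongs to }C^1([0,t];\cQ);\\
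\textit{(ii)}&\Phi:\R^\ell\to\R\cup\{+\infty\}\text{ is proper, closed, and convex;}\\
\textit{(iii)}&\text{for some }\beta^0\in\dom\Theta,\ \ip{\beta^0}{g(s,\cdot)}\text{ is convex for all }s\in[0,t].
\end{array}\right.
\end{equation}
Property \emph{(iii)} serves only to make the cost coercive, and holds with $\beta^0=0$ if $\Phi$ is bounded below. In particular, arbitrary hard constraints $g_i(s,\xi_s)\ge0$ are obtained by taking $\Phi$ to be the indicator function of the nonnegative orthant. When $\dom\Phi$ is open, a state $x$ is called \emph{strictly feasible} if some trajectory from $x$ satisfies $g(s,\xi_s)\in\dom\Phi$ for every $s\in[0,t]$.

The problem of \cite{DMC19}, with \eqref{eq:old} omitted, is referred to as the \emph{radial problem}. In it, $A$ and $B\ne0$ are constant, $K\in\R$, $b>0$, and $\phi\in C^2([0,b^2))$ satisfies $\phi''>0$ and $\phi(\rho)\to\infty$ as $\rho\uparrow b^2$. Set $h(\rho)\doteq K\rho+\phi(\rho)$ on $[0,b^2)$, and extend $h$ by its tangent line for $\rho<0$ and by $+\infty$ for $\rho\ge b^2$. The data are
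\begin{equation}\label{eq:radial}
g(s,y)=\half|y|^2,\qquad\Phi(\omega)=\half h(2\omega),\qquad\Psi(y)=\half\ip{y-z}{P(y-z)},
\end{equation}
with target $z\in\R^n$. Here $\dom\Phi$ is open, $\Phi$ is differentiable on it, and $\dom\Theta=[h'(0),\infty)$ with $h'(0)=K+\phi'(0)$. Thus \eqref{eq:standing} holds for every $K$.

The following standard consequence of the Arzel\`a--Ascoli theorem is used without further comment.

\begin{lemma}
If $x_k\to x$ in $\R^n$ and $u_k\rightharpoonup u$ in $\cU$, then $\chi(x_k,u_k)\to\chi(x,u)$ uniformly on $[0,t]$.
\end{lemma}

\section{Sup-of-quadratics representations and the associated games}\label{sec:games}

\subsection{Exact and truncated representations}

Since $\Phi=\Theta^*$, the running cost in \eqref{eq:value} is the supremum over $\beta\in\dom\Theta$ of the quadratics $\ip\beta{g(s,\cdot)}-\Theta(\beta)$. For an adversary action $\beta\in\cB\doteq\mathscr L_1([0,t];\R^\ell)$, define
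\[
J(x,u,\beta)\doteq\int_0^t\bigl[\ip{\beta_s}{g(s,\xi_s)}-\Theta(\beta_s)\bigr]ds+\tfrac\kappa2\|u\|^2+\Psi(\xi_t),\qquad\xi=\chi(x,u).
\]
The action is \emph{admissible} if $s\mapsto\Theta(\beta_s)$ is integrable. Otherwise $J=-\infty$, as $\Theta$ has an affine minorant. The lower value of the game is
\[
\Wl(x)\doteq\sup_{\beta\in\cB}\Wh^\beta(x),\qquad\Wh^\beta(x)\doteq\inf_{u\in\cU}J(x,u,\beta).
\]
For the radial problem, the substitution $\alpha_s=\phi^*(\beta_s-K)$ gives the game of \cite{DMC19}; see also Remark~\ref{rem:measurable}. By \eqref{eq:standing}, $J(x,u,\beta^0)-\frac\kappa2\|u\|^2$ is convex and continuous in $(x,u)$, so that
\begin{equation}\label{eq:coercive}
J(x,u,\beta^0)\ge\tfrac\kappa2\|u\|^2-C(1+|x|+\|u\|).
\end{equation}

For finite $M\ge M_0\doteq|\beta^0|$, the \emph{truncated} game and barrier are specified by
\begin{equation}\label{eq:trunc}
\cB^M\doteq\{\beta\in\cB:|\beta_s|\le M\text{ a.e.}\},\qquad
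\Phi^M(\omega)\doteq\max_{|\beta|\le M}\{\ip\beta\omega-\Theta(\beta)\}.
\end{equation}
Let $\bar J^M$, $\Wu^M$ be given by \eqref{eq:value} with $\Phi^M$ in place of $\Phi$. The superscript $M=\infty$ denotes the exact objects.

\begin{lemma}\label{lem:trunc}
The following properties hold:
\begin{enumerate}[\it(i)]
\item For finite $M\ge M_0$, $\Phi^M$ is convex and $M$-Lipschitz, and every maximizer in \eqref{eq:trunc} belongs to $\partial\Phi^M(\omega)$. Moreover, $\Phi^M\uparrow\Phi$ as $M\to\infty$.
\item If $\beta\in\partial\Phi(\omega)$ and $|\beta|\le M$, then $\Phi^M(\omega)=\Phi(\omega)$ and $\beta\in\partial\Phi^M(\omega)$. On any compact subset of the interior of $\dom\Phi$, $\Phi^M=\Phi$ for all large $M$.
\item $\sup_{\beta\in\cB^M}J(x,u,\beta)=\bar J^M(x,u)$ for all $x$, $u$, and $M\in[M_0,\infty]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app}.
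\end{proof}

By \emph{(iii)}, $\Wu^M$ is the upper value of the game on $\cU\times\cB^M$, and $\Wl\le\Wu$. A pair $(u^*,\beta^*)\in\cU\times\cB^M$ is a \emph{saddle point} of that game at $x$ if
\begin{equation}\label{eq:saddle}
J(x,u^*,\beta)\le J(x,u,\beta^*)\qquad\text{for all }u\in\cU,\ \beta\in\cB^M.
\end{equation}

\begin{remark}\label{rem:saddle}
Condition \eqref{eq:saddle} says that $\bar J^M(x,u^*)\le\Wh^{\beta^*}(x)$. Both sides are then finite, and equal to $J(x,u^*,\beta^*)=\Wu^M(x)$. Hence $\beta^*$ is admissible, $u^*$ minimizes both $\bar J^M(x,\cdot)$ and $J(x,\cdot,\beta^*)$, and $\beta^*_s\in\partial\Phi^M(g(s,\xi^*_s))$ a.e., where $\xi^*=\chi(x,u^*)$. Every other minimizer of $\bar J^M(x,\cdot)$ forms a saddle point with the same $\beta^*$.
\end{remark}

\subsection{Convergence of the truncated regulator problem}

\begin{lemma}\label{lem:compact}
Let $x_k\to x$, and let either $M_k\equiv M\in[M_0,\infty]$ or $M_k\uparrow M=\infty$. If $\bar J^{M_k}(x_k,u_k)$ is bounded above, then along a subsequence $u_k\rightharpoonup u$ and $\bar J^M(x,u)\le\liminf_k\bar J^{M_k}(x_k,u_k)$. Consequently, $\Wu^M(x)$ is attained whenever it is finite, and $\Wu^M(x)\uparrow\Wu(x)$ as $M\to\infty$.
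\end{lemma}
\begin{proof}
The controls are bounded by \eqref{eq:coercive}. Along a subsequence they converge weakly, and their trajectories converge uniformly. Fix a finite $N\ge M_0$ with $N\le M_k$ for large $k$. Continuity of $\Phi^N$ and weak lower semicontinuity of the norm give $\bar J^N(x,u)\le\liminf_k\bar J^{M_k}(x_k,u_k)$. Take $N=M$ if $M$ is finite, and otherwise let $N\to\infty$ by monotone convergence. The remaining assertions follow on choosing $u_k$ to be a minimizing sequence, or a minimizer of $\bar J^{M_k}(x,\cdot)$, respectively.
\end{proof}

\section{Riccati equations and regular states}\label{sec:riccati}

\subsection{The regulator problem for a fixed action}

Fix an admissible $\beta$. The functional $J(x,\cdot,\beta)$ is quadratic, with second variation
\[
H^\beta(u)\doteq\kappa\|u\|^2+\int_0^t\ip{\eta_s}{Q_s\eta_s}\,ds+\ip{\eta_t}{P\eta_t},\qquad\eta=\chi(0,u),
\]
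where $Q_s$ is the Hessian of $\ip{\beta_s}{g(s,\cdot)}$. This form is \emph{coercive} if $H^\beta\ge c\|\cdot\|^2$ for some $c>0$. A control $u$ with trajectory $\xi$ is stationary for $J(x,\cdot,\beta)$ if and only if
\begin{equation}\label{eq:adjoint}
u_s=-\tfrac1\kappa B_s^\top p_s,\quad\text{where}\quad-\dot p_s=A_s^\top p_s+\nabla\ip{\beta_s}{g(s,\cdot)}(\xi_s),\quad p_t=\nabla\Psi(\xi_t).
\end{equation}
It is convenient to regard the DRE, together with its linear and constant parts, as one ordinary differential equation for $v_s\in\cQ$:
\begin{equation}\label{eq:DRE}
-\dot v_s(y)=\ip{\nabla v_s(y)}{A_sy}-\tfrac1{2\kappa}|B_s^\top\nabla v_s(y)|^2+\ip{\beta_s}{g(s,y)}-\Theta(\beta_s),\qquad v_t=\Psi.
\end{equation}
Its unique absolutely continuous solution either exists on $[0,t]$, or \emph{escapes} at some $r\in[0,t)$, meaning that it exists on $(r,t]$ and $\|v_s\|\to\infty$ as $s\downarrow r$. Let $J_\tau(y,u)$ be the analogue of $J(y,u,\beta)$ on $[\tau,t]$, with $\xi_\tau=y$. Wherever $v$ exists, differentiating $s\mapsto v_s(\xi_s)$ gives
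\begin{equation}\label{eq:square}
J_\tau(y,u)=v_\tau(y)+\tfrac\kappa2\int_\tau^t\bigl|u_s+\tfrac1\kappa B_s^\top\nabla v_s(\xi_s)\bigr|^2ds .
\end{equation}
Thus $v_\tau(y)=\min_uJ_\tau(y,u)\le w_\tau(y)\doteq J_\tau(y,0)$. The function $w$ solves, on all of $[0,t]$, the linear equation obtained by deleting the squared term from \eqref{eq:DRE}. The next fact is classical.

\begin{lemma}\label{lem:DRE}
For admissible $\beta$, the solution of \eqref{eq:DRE} exists on $[0,t]$ if and only if $H^\beta$ is coercive.
\end{lemma}
\begin{proof}
A short proof is included in Appendix~\ref{app}.
\end{proof}

A state $x$ is called \emph{regular} if the solution of \eqref{eq:DRE} exists on $[0,t]$ for every bounded $\beta$ with $\Wh^\beta(x)>-\infty$. One source of regular states is the Jacobi-type condition
\begin{equation}\tag{J}\label{J}
H^\beta\ge0\quad\text{for every bounded admissible }\beta.
\end{equation}
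By Lemma~\ref{lem:DRE}, if \eqref{J} holds and $\kappa$ is increased by any amount, then every state is regular.

\begin{remark}\label{rem:lambda}
For the radial problem, define
\begin{equation}\label{eq:lambda}
\lambda(P)\doteq\inf\left\{\frac{\kappa\|u\|^2+\ip{\eta_t}{P\eta_t}}{\|\eta\|^2}\ :\ u\in\cU,\ \eta=\chi(0,u)\ne0\right\}\in(0,\infty).
\end{equation}
Here $Q_s=\beta_sI$, and the least admissible action is the constant $h'(0)$. Hence \eqref{J} is equivalent to $K+\phi'(0)\ge-\lambda(P)$. If this inequality is strict, as it is under \eqref{eq:old}, then every $H^\beta$ is coercive and every state is regular.
\end{remark}

\subsection{Invariant spaces of quadratics and the rank condition}

A linear subspace $\cS\subset\cQ$ is called \emph{invariant} if it contains the constants and if, for all $q\in\cS$ and $s\in[0,t]$, it contains
\[
y\mapsto\ip{\nabla q(y)}{A_sy}\qquad\text{and}\qquad y\mapsto|B_s^\top\nabla q(y)|^2 .
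\]
A point $x$ is \emph{noncritical} for $\cS$ if every $q\in\cS$ with $\nabla q(x)=0$ is constant, and $\cS$ has \emph{full rank} if a noncritical point exists. Choose a basis $1,\pi_1,\dots,\pi_d$ of $\cS$, and write $\pi\doteq(\pi_1,\dots,\pi_d):\R^n\to\R^d$. Then $x$ is noncritical exactly when the Jacobian of $\pi$ at $x$ has rank $d$. The minors of this Jacobian are polynomials, so full rank implies that the noncritical points form an open dense set of full measure. The \emph{rank condition} on the data is
\begin{equation}\tag{R}\label{R}
\Psi\text{ and all }g_i(s,\cdot)\text{ belong to one invariant subspace of full rank.}
\end{equation}
It involves neither $\Phi$ nor $\kappa$.

\begin{remark}
Full rank passes to subspaces, so only the smallest invariant subspace containing the data need be tested. For time-invariant data, this is found by starting from $1,\Psi,g_1,\dots,g_\ell$ and adjoining $\ip{\nabla q}{A\,\cdot}$ and $\ip{B^\top\nabla q}{B^\top\nabla\tilde q}$ for basis elements $q,\tilde q$. The process ends after at most $\dim\cQ=(n+1)(n+2)/2$ enlargements.
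\end{remark}

The rank condition does not stop the DRE from escaping. Instead, it guarantees that any escape drives the value at a noncritical state to $-\infty$, so that the adversary will not choose the action responsible.

\begin{lemma}\label{lem:key}
If an invariant subspace $\cS$ contains $\Psi$ and all $g_i(s,\cdot)$, then every point that is noncritical for $\cS$ is regular.
\end{lemma}
\begin{proof}
Fix a noncritical $x$ and a bounded $\beta$ with $\Wh^\beta(x)>-\infty$. The right-hand side of \eqref{eq:DRE} maps $\cS$ into itself, with or without the squared term. By uniqueness of solutions, $v_s,w_s\in\cS$. Suppose that $v$ escapes at $r\in[0,t)$, and set $\zeta\doteq\chi(x,0)$. For $s>r$, the control that vanishes on $[0,s]$ and is optimal thereafter has cost $J(x,0,\beta)-(w_s-v_s)(\zeta_s)$. Therefore
\[
w_s-v_s\ge0\ \text{ on }\R^n,\qquad(w_s-v_s)(\zeta_s)\le J(x,0,\beta)-\Wh^\beta(x)<\infty .
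\]
As $\|w_s-v_s\|\to\infty$ when $s\downarrow r$, any limit point $q$ of $(w_s-v_s)/\|w_s-v_s\|$ satisfies
\[
q\in\cS,\qquad\|q\|=1,\qquad q\ge0,\qquad q(\zeta_r)=0 .
\]
Let $T$ be the transition matrix of $A$, and set $q_s(y)\doteq q(T(r,s)y)$. Then $-\dot q_s(y)=\ip{\nabla q_s(y)}{A_sy}$ and $q_r=q$, so invariance gives $q_0\in\cS$. Since $q_0\ge0$ and $q_0(x)=q(\zeta_r)=0$, the gradient of $q_0$ vanishes at $x$. Hence $q_0$ is constant, and so is zero. As $T(r,0)$ is invertible, $q=0$, which contradicts $\|q\|=1$.
\end{proof}

\section{Values and saddle points of the games}\label{sec:values}

\subsection{Equality of the upper and lower values}

\begin{theorem}\label{thm:value}
Let $x\in\R^n$. Suppose that \eqref{R} holds, or that \eqref{J} holds, or that $x$ is regular. Then the truncated game has a saddle point at $x$ for every finite $M\ge M_0$, and
\[
\Wu(x)=\inf_{u\in\cU}\sup_{\beta\in\cB}J(x,u,\beta)=\sup_{\beta\in\cB}\inf_{u\in\cU}J(x,u,\beta)=\Wl(x),
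\]
where the common value may be $+\infty$.
\end{theorem}
\begin{proof}
Fix a finite $M\ge M_0$. The set $\cB^M$ is convex and weakly compact in $\mathscr L_2$. On it, $J(x,u,\cdot)$ is concave and, by Fatou's lemma, upper semicontinuous. It is therefore weakly upper semicontinuous, and so is the infimum $\beta\mapsto\Wh^\beta(x)$.

\emph{[Regular states]} Let $x$ be regular, and let $\beta^*$ maximize $\Wh^\beta(x)$ over $\cB^M$. The maximum is finite by \eqref{eq:coercive}. Regularity and Lemma~\ref{lem:DRE} show that $H^{\beta^*}$ is coercive, so $J(x,\cdot,\beta^*)$ has a unique minimizer $u^*$. Fix an admissible $\beta\in\cB^M$, and set $\beta^\theta\doteq(1-\theta)\beta^*+\theta\beta$. The quadratic and linear parts of $J(x,\cdot,\beta^\theta)$ are affine in $\theta$. For small $\theta>0$ this functional thus has a unique minimizer $u^\theta$, and $u^\theta\to u^*$ in norm as $\theta\downarrow0$. By concavity,
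\[
\Wh^{\beta^*}(x)\ge\Wh^{\beta^\theta}(x)=J(x,u^\theta,\beta^\theta)\ge(1-\theta)\Wh^{\beta^*}(x)+\theta J(x,u^\theta,\beta).
\]
Hence $J(x,u^\theta,\beta)\le\Wh^{\beta^*}(x)$, and letting $\theta\downarrow0$ gives \eqref{eq:saddle}.

\emph{[Arbitrary states]} Under \eqref{R}, choose noncritical points $x_k\to x$ and set $\kappa_k=\kappa$. Under \eqref{J}, set $x_k=x$ and $\kappa_k=\kappa+1/k$. By Lemma~\ref{lem:key} or Lemma~\ref{lem:DRE}, $x_k$ is regular for the cost $J^{(k)}$ with control weight $\kappa_k$. There are consequently $(u_k,\beta_k)\in\cU\times\cB^M$ with
\[
J^{(k)}(x_k,u_k,\beta)\le J^{(k)}(x_k,u,\beta_k)\qquad\text{for all }u\in\cU,\ \beta\in\cB^M.
\]
For $u=0$ the right-hand side is at most $\bar J^M(x_k,0)$, which is bounded. Taking $\beta=\beta^0$ and using \eqref{eq:coercive} bounds $u_k$. Pass to a subsequence with $u_k\rightharpoonup u^*$ and $\beta_k\rightharpoonup\beta^*$. The lower limit of the left-hand side is at least $J(x,u^*,\beta)$. Since $\chi(x_k,u)\to\chi(x,u)$ uniformly, the upper limit of the right-hand side is at most $J(x,u,\beta^*)$. This proves \eqref{eq:saddle}.

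\emph{[Exact game]} By Remark~\ref{rem:saddle}, $\Wl(x)\ge\Wh^{\beta^*}(x)=\Wu^M(x)$. Let $M\to\infty$ and apply Lemma~\ref{lem:compact}.
\end{proof}

Theorem~\ref{thm:value} also identifies the lower value when none of its hypotheses holds. For $N\ge1$, define the \emph{$N$-fold problem} by
\begin{equation}\label{eq:copies}
\Wu_{[N]}(x)\doteq\inf_{u^1,\dots,u^N\in\cU}\left\{\int_0^t\Phi\Bigl(\frac1N\sum_{j=1}^Ng(s,\xi^j_s)\Bigr)ds+\frac1N\sum_{j=1}^N\Bigl[\tfrac\kappa2\|u^j\|^2+\Psi(\xi_t^j)\Bigr]\right\},
\end{equation}
in which $\xi^j=\chi(x,u^j)$.

\begin{corollary}\label{cor:copies}
For any plant and barrier, $\Wl(x)=\Wu_{[N]}(x)$ for all $x\in\R^n$ and $N\ge n+1$.
\end{corollary}
\begin{proof}
Problem \eqref{eq:copies} has the form \eqref{eq:value}, \eqref{eq:standing} on $\R^{nN}$, with control weight $\kappa/N$ and initial state $(x,\dots,x)$. Its game cost is $\frac1N\sum_jJ(x,u^j,\beta)$, whose infimum over the controls is $\Wh^\beta(x)$. Its lower value is thus $\Wl(x)$, for every $N$. Its data belong to
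\[
\cS_{[N]}\doteq\Bigl\{(y^1,\dots,y^N)\mapsto\tfrac1N\textstyle\sum_jq(y^j)\ :\ q\in\cQ\Bigr\},
\]
which is invariant because the dynamics are block diagonal with identical blocks. If $y^1,\dots,y^N$ affinely span $\R^n$ and the affine map $\nabla q$ vanishes at each of them, then $q$ is constant. So \eqref{R} holds for $N\ge n+1$, and Theorem~\ref{thm:value} applies.
\end{proof}

\begin{remark}\label{rem:measurable}
In \cite{DMC19}, actions are only required to be measurable. If $\beta$ is any measurable action for which $J(x,\cdot,\beta)$ is real valued, then $\inf_uJ(x,u,\beta)\le\frac1N\sum_jJ(x,u^j,\beta)$, and this average is at most the cost in \eqref{eq:copies}. By Corollary~\ref{cor:copies}, admitting such actions does not change $\Wl$.
\end{remark}

\subsection{Saddle points of the exact game}

\begin{theorem}\label{thm:saddle}
Suppose that $\dom\Phi$ is open. For any $x\in\R^n$, the following are equivalent:
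\begin{enumerate}[\it(i)]
\item $x$ is strictly feasible and $\Wl(x)=\Wu(x)$;
\item the exact game has a saddle point at $x$;
\item the exact game has a saddle point $(u^*,\beta^*)$ at $x$ with $\beta^*$ bounded.
\end{enumerate}
In that case, every optimal trajectory satisfies $g(s,\xi_s)\in\dom\Phi$ for all $s\in[0,t]$, and $\Wu^M(x)=\Wu(x)$ for all large $M$. Under the hypotheses of Theorem~\ref{thm:value}, (i)--(iii) are equivalent to strict feasibility of $x$, and also to $\Wu^M(x)=\Wu(x)$ for some finite $M$.
\end{theorem}

Two lemmas are needed. The first converts an integral bound on the action into a pointwise bound on the barrier.

\begin{lemma}\label{lem:osc}
Let $M\in[M_0,\infty]$, let $\omega:[0,t]\to\R^\ell$ be $L$-Lipschitz, and let $\beta\in\cB$ satisfy $\beta_s\in\partial\Phi^M(\omega_s)$ a.e. Then
\[
\Phi^M(\omega_s)\le\frac1t\int_0^t\Phi^M(\omega_r)\,dr+L\|\beta\|_1\qquad\text{for every }s\in[0,t].
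\]
\end{lemma}
\begin{proof}
For finite $M$, the function $f(s)\doteq\Phi^M(\omega_s)$ is Lipschitz. At almost every $s$, the map $r\mapsto f(r)-\ip{\beta_s}{\omega_r}$ is differentiable and minimal at $r=s$. Hence $|\dot f(s)|\le L|\beta_s|$ a.e., and the claim follows. For $M=\infty$, use $f(s)\doteq\Phi^N(\omega_s)$ with $N$ finite. Where $|\beta_s|\le N$, the same argument applies by Lemma~\ref{lem:trunc}\,\emph{(ii)}. Elsewhere $|\dot f(s)|\le LN\le L|\beta_s|$. The asserted bound therefore holds for $\Phi^N$, and $N\to\infty$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:finite}
Under the hypotheses of Theorem~\ref{thm:value}, if $\dom\Phi$ is open and $x$ is strictly feasible, then $\Wu^M(x)=\Wu(x)$ for some finite $M$.
\end{lemma}
\begin{proof}
Let $(u^M,\beta^M)$ be truncated saddle points, with trajectories $\xi^M$, and set $\omega^M_s\doteq g(s,\xi^M_s)$. All constants below are independent of $M$. Let $\hat u$ generate a strictly feasible trajectory $\hat\xi$. As $\Phi$ is continuous on its open domain, $\Wu(x)<\infty$, and there is a $\delta>0$ such that $\Phi\le C$ within distance $\delta$ of the curve $s\mapsto g(s,\hat\xi_s)$. The definition of $\Theta$ then gives $\ip\beta{g(s,\hat\xi_s)}-\Theta(\beta)\le C-\delta|\beta|$ for all $\beta\in\R^\ell$. Consequently,
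\[
\Wu^{M_0}(x)\le\Wu^M(x)\le J(x,\hat u,\beta^M)\le C-\delta\|\beta^M\|_1,
\]
so that $\|\beta^M\|_1\le C$.

Since $\bar J^M(x,u^M)\le\Wu(x)$, \eqref{eq:coercive} bounds $\|u^M\|$. Hence $\xi^M$ is uniformly bounded, and $\int_0^t\Phi^M(\omega^M_s)\,ds\le C$. Equation \eqref{eq:adjoint}, the bound on $\|\beta^M\|_1$, and Gronwall's inequality show that $u^M$ is uniformly bounded as well. The curves $\omega^M$ thus have a common Lipschitz constant, and Lemma~\ref{lem:osc} with Remark~\ref{rem:saddle} yields $\Phi^M(\omega^M_s)\le C$ for all $s$.

Along a sequence $M\to\infty$, $\omega^M$ converges uniformly to some $\omega$. For each finite $N$, $\Phi^N(\omega_s)=\lim_M\Phi^N(\omega^M_s)\le C$, so $\Phi(\omega_s)\le C$ for all $s$. The range of $\omega$ therefore has a compact neighborhood in $\dom\Phi$. For large $M$ in the sequence, this neighborhood contains the range of $\omega^M$, and $\Phi^M=\Phi$ on it. Then $\Wu(x)\le\bar J(x,u^M)=\bar J^M(x,u^M)=\Wu^M(x)\le\Wu(x)$.
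\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
\emph{[(i) implies (iii)]} The $(n+1)$-fold problem satisfies \eqref{R}, and $(x,\dots,x)$ is strictly feasible for it. Applying Lemma~\ref{lem:finite} and Theorem~\ref{thm:value} to that problem gives a bounded $\beta^*$ with $\Wh^{\beta^*}(x)=\Wu_{[n+1]}(x)=\Wl(x)=\Wu(x)$. An optimal control $u^*$ exists by Lemma~\ref{lem:compact}, and $(u^*,\beta^*)$ is a saddle point by Remark~\ref{rem:saddle}.

\emph{[(iii) implies (ii), and (ii) implies (i)]} The first implication is trivial. Given a saddle point $(u^*,\beta^*)$, Remark~\ref{rem:saddle} gives $\Wl(x)=\Wu(x)<\infty$. By \eqref{eq:adjoint}, $u^*$ is bounded, so $\omega_s\doteq g(s,\xi^*_s)$ is Lipschitz. Lemma~\ref{lem:osc} with $M=\infty$ shows that $\Phi(\omega_s)<\infty$ for every $s$. Thus $x$ is strictly feasible.

\emph{[Remaining assertions]} The last argument applies to every optimal control, by Remark~\ref{rem:saddle}. If $\beta^*\in\cB^M$, then $\Wu(x)=\Wh^{\beta^*}(x)\le\Wu^M(x)\le\Wu(x)$. Under the hypotheses of Theorem~\ref{thm:value}, the equality in \emph{(i)} is automatic. If moreover $\Wu^M(x)=\Wu(x)$, then the action $\beta^M$ of a truncated saddle point satisfies $\Wh^{\beta^M}(x)=\Wu(x)$, and \emph{(iii)} follows as above.
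\end{proof}

\begin{remark}\label{rem:interior}
In the radial problem, the strictly feasible states are exactly the interior points of $\dom\Wu$. They clearly form an open subset of it. Conversely, if $(1+\eps)x\in\dom\Wu$ with $\eps>0$, then some trajectory from $(1+\eps)x$ stays in the closed ball of radius $b$, and may be divided by $1+\eps$. Finite cost alone does not give a saddle point. For $A=0$, $B=I$, $\phi(\rho)=-\log(1-\rho/b^2)$, and $|x|=b$, the trajectory $\xi_s=(1-s/t)x$ has finite cost, but $x$ is not strictly feasible.
\end{remark}

\subsection{State feedback form of the optimal policies}

\begin{theorem}\label{thm:feedback}
Suppose that $\dom\Phi$ is open, $\Phi$ is differentiable on it, and $x$ is regular. Consider the TPBVP for $(v,\xi)$ on $[0,t]$ consisting of \eqref{eq:DRE} and
\begin{equation}\label{eq:feedback}
\xi=\chi(x,u),\qquad u_s=-\tfrac1\kappa B_s^\top\nabla v_s(\xi_s),\qquad\beta_s=\nabla\Phi(g(s,\xi_s)),
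\end{equation}
where $g(s,\xi_s)\in\dom\Phi$ for all $s$. It has a solution if and only if $x$ is strictly feasible. The solution is then unique, $u$ is the unique globally optimal control in \eqref{eq:value}, $(u,\beta)$ is the unique saddle point of the exact game, and $\Wu(x)=v_0(x)$.
\end{theorem}
\begin{proof}
Let $x$ be strictly feasible. Theorems~\ref{thm:value} and~\ref{thm:saddle} provide a saddle point $(u^*,\beta^*)$ with a strictly feasible trajectory $\xi^*$ and with $\beta^*_s=\nabla\Phi(g(s,\xi^*_s))$ bounded. By regularity, \eqref{eq:DRE} has a solution $v^*$ on $[0,t]$ for this action. By \eqref{eq:square}, the feedback in \eqref{eq:feedback} generates the only minimizer of $J(x,\cdot,\beta^*)$, and the minimum is $v^*_0(x)$. Hence $(v^*,\xi^*)$ solves the TPBVP, and $u^*$ is the only optimal control by Remark~\ref{rem:saddle}. The same remark shows that $u^*$ determines $\beta^*$.

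Conversely, any solution has a strictly feasible trajectory and a continuous admissible action, and satisfies $\bar J(x,u)=J(x,u,\beta)=\Wh^\beta(x)$ by \eqref{eq:square}. It therefore gives a saddle point, and coincides with the solution just constructed.
\end{proof}

Under \eqref{R}, Theorem~\ref{thm:feedback} applies on an open dense set of initial states. For the radial problem with $K+\phi'(0)>-\lambda(P)$, it applies at every state, and the TPBVP is solvable precisely on the interior of $\dom\Wu$.

\section{Necessity of the conditions}\label{sec:necessity}

\subsection{The rank condition}

\begin{theorem}\label{thm:rank}
Suppose that the plant is controllable on $[0,t]$, and let $\cS$ be an invariant subspace containing $\Psi$. Say that a barrier is built from $\cS$ if all $g_i(s,\cdot)$ belong to $\cS$. The following are equivalent:
\begin{enumerate}[\it(i)]
\item $\cS$ has full rank;
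\item $\Wl=\Wu$ on $\R^n$ for every barrier built from $\cS$;
\item there is an $x\in\R^n$ such that $\Wl(x)=\Wu(x)$ for every barrier built from $\cS$;
\item the joint range $\pi(\R^n)$ is convex.
\end{enumerate}
If these fail, then for every $x$ there are barriers built from $\cS$, with $\Phi$ finite everywhere, for which $\Wu(x)-\Wl(x)$ is arbitrarily large. This remains true if the adversary may use any running penalty $q\in\mathscr L_1([0,t];\cQ)$ satisfying $q_s\le\Phi(g(s,\cdot))$ a.e.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:value}, \emph{(i)} implies \emph{(ii)}, which implies \emph{(iii)}. As $1,\pi_1,\dots,\pi_d$ are linearly independent, $\pi(\R^n)$ lies in no hyperplane, and so has positive measure if it is convex. By Sard's theorem, the image of the set where the Jacobian of $\pi$ has rank less than $d$ has measure zero. Thus \emph{(iv)} implies \emph{(i)}, the case $d=0$ being trivial. It remains to assume that \emph{(iv)} fails, fix $x$, and construct the barriers.

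\emph{[Construction]} Choose $y^0,y^1\in\R^n$ and $\theta\in(0,1)$ with $\bar\mu\doteq(1-\theta)\pi(y^0)+\theta\pi(y^1)\notin\pi(\R^n)$. Controllability provides continuous controls $\hat u,\tilde u$ such that $\zeta\doteq\chi(x,\hat u)$ and $\eta\doteq\chi(0,\tilde u)$ satisfy
\[
\zeta_t=(1-\theta)y^0+\theta y^1,\qquad\eta_t=\sqrt{\theta(1-\theta)}\,(y^1-y^0).
\]
Since $\pi$ is quadratic, there are $\mu,a,e\in C^1([0,t];\R^d)$ with
\begin{equation}\label{eq:parabola}
\pi(\zeta_s+c\,\eta_s)=\mu_s+c\,a_s+(c^2-1)\,e_s\qquad\text{for all }c\in\R.
\end{equation}
The uniform distribution on $\zeta_t\pm\eta_t$ has the same first two moments as the distribution with weights $1-\theta,\theta$ on $y^0,y^1$. Hence $\mu_t=\bar\mu$. The vectors $a_t,e_t$ are linearly independent. Indeed, if $e_t=0$ then $c=0$ in \eqref{eq:parabola} gives $\bar\mu\in\pi(\R^n)$, and if $a_t=\gamma e_t$ then so does a real root of $c^2+\gamma c-1$.

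For a continuous $\gamma:[0,t]\to\R$, define
\[
g^\gamma(s,y)\doteq(\pi(y)-\mu_s)\wedge(a_s+\gamma_se_s),
\]
where $\wedge$ lists the $2\times2$ minors of the two vectors. Each component of $g^\gamma(s,\cdot)$ belongs to $\cS$. Fix a continuous, nowhere differentiable $\gamma$, and smooth $\gamma^k\to\gamma$ uniformly. The $k$th barrier is $(g^{\gamma^k},k|\cdot|)$, which satisfies \eqref{eq:standing} with $\beta^0=0$.

\emph{[The lower values are bounded above]} Fix $k$ and $s$, and let $c^-<0<c^+$ be the roots of $c^2-\gamma^k_sc-1$. By \eqref{eq:parabola}, $g^{\gamma^k}(s,\cdot)$ vanishes at $\zeta_s+c^\pm\eta_s$. The probability distribution on $\{c^-,c^+\}$ with mean zero has second moment one, because $c^2=\gamma_s^kc+1$ on its support. Every quadratic $q_s\le k|g^{\gamma^k}(s,\cdot)|$ therefore satisfies
\[
\half q_s(\zeta_s+\eta_s)+\half q_s(\zeta_s-\eta_s)\le0 .
\]
Against any such running penalty, one of the controls $\hat u\pm\tilde u$ costs at most $\half\sum_\pm[\frac\kappa2\|\hat u\pm\tilde u\|^2+\Psi(\zeta_t\pm\eta_t)]$, which is independent of $k$. This covers $q_s=\ip{\beta_s}{g^{\gamma^k}(s,\cdot)}-\Theta(\beta_s)$ for every admissible $\beta$.

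\emph{[The upper values tend to infinity]} Otherwise, along a subsequence, there are controls $u_k$ of bounded cost for the $k$th barrier. They are bounded in $\cU$, and may be assumed to converge weakly. Their trajectories $\xi^k$ converge uniformly to a trajectory $\xi$, and $k\int_0^t|g^{\gamma^k}(s,\xi^k_s)|\,ds\le C$. Hence $g^\gamma(s,\xi_s)=0$ for all $s$. On some interval $[\tau,t]$ with $\tau<t$, the vectors $a_s,e_s$ are independent and $\pi(\xi_s)\ne\mu_s$. There,
\[
\pi(\xi_s)-\mu_s=c_s\,a_s+c_s\gamma_s\,e_s,\qquad c_s\ne0 .
\]
The left-hand side is absolutely continuous, so its coordinates $c_s$ and $c_s\gamma_s$ in the $C^1$ frame $(a_s,e_s)$ are too. Thus $\gamma$ is absolutely continuous on $[\tau,t]$, contrary to its choice.
\end{proof}

\begin{corollary}\label{cor:sharp}
If the plant is controllable on $[0,t]$ and $N\le n$, then for every $x\in\R^n$ there is a barrier with $\Wl(x)<\Wu_{[N]}(x)$.
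\end{corollary}
\begin{proof}
Any $N\le n$ points lie in the zero set of a nonconstant affine function, and the square of that function has zero gradient at each of them. So $\cS_{[N]}$ does not have full rank. Apply Theorem~\ref{thm:rank} to the $N$-fold plant, which is controllable, at $(x,\dots,x)$.
\end{proof}

\subsection{The threshold for the radial problem}

The barriers constructed above vary in time and are tailored to the plant. In the radial problem, the barrier can instead be prescribed in advance.

\begin{theorem}\label{thm:threshold}
Fix $A$, $B$, $t$, $\kappa$, $K$, and $\phi$ in the radial problem \eqref{eq:radial}, and let $\lambda$ be given by \eqref{eq:lambda}.
\begin{enumerate}[\it(i)]
\item If $P$ is positive semidefinite and $K+\phi'(0)\ge-\lambda(P)$, then $\Wl(x)=\Wu(x)$ for all $x,z\in\R^n$.
\item For Lebesgue almost every positive definite $P$ with $K+\phi'(0)<-\lambda(P)$, there are pairs $(x,z)$ arbitrarily close to $(0,0)$ for which $\Wl(x)<\Wu(x)<\infty$.
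\end{enumerate}
\end{theorem}
\begin{proof}
Assertion \emph{(i)} follows from Remark~\ref{rem:lambda} and Theorem~\ref{thm:value}. For \emph{(ii)}, the plan is to find data with two optimal trajectories. Equality of the values would force these to have equal norms at all times, and this is shown to be impossible.

\emph{[Choice of $P$]} Let $f(P)$ be the value $\Wu(0)$ for $z=0$. It is finite and, as an infimum of affine functions, concave on the positive definite cone. By Alexandrov's theorem \cite[Section~6.4]{EG92}, a finite concave function has a second order Taylor expansion at almost every point. Fix such a $P$, with $h'(0)<-\lambda(P)$. For some symmetric $\Sigma$,
\[
f(P+E)\ge f(P)+\half\operatorname{tr}(\Sigma E)-C\|E\|^2
\]
for all small symmetric $E$. Let $x=z=0$ and let $u$ have finite cost. Then $|\xi_t|\le b$, so $D\doteq\xi_t\xi_t^\top-\Sigma$ is bounded independently of $u$. Also $\bar J(0,u)+\half\ip{\xi_t}{E\xi_t}\ge f(P+E)$. Choosing $E=-\tau D$ with a small fixed $\tau>0$ gives a $c>0$ such that
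\begin{equation}\label{eq:growth}
\bar J(0,u)-f(P)\ge c\,\|\xi_t\xi_t^\top-\Sigma\|^2\qquad\text{for all }u\in\cU.
\end{equation}

\emph{[Consequences of equal values]} Suppose, for a contradiction, that $\Wl(x)=\Wu(x)$ for all $(x,z)$ in an open ball $O$ about $(0,0)$, small enough that $\chi(x,0)$ is strictly feasible throughout. By Theorem~\ref{thm:saddle} and Remark~\ref{rem:saddle}, each $(x,z)\in O$ has one action $\beta$ such that every optimal trajectory satisfies $\max_s|\xi_s|<b$ and $\beta_s=h'(|\xi_s|^2)$. As $h'$ is injective on $[0,b^2)$, optimal trajectories for the same data have the same norm at each time. By \eqref{eq:adjoint}, they all solve the same linear system
\begin{equation}\label{eq:ham}
\dot\xi_s=A\xi_s-\tfrac1\kappa BB^\top p_s,\qquad-\dot p_s=A^\top p_s+\beta_s\xi_s,
\end{equation}
with $p_t=P(\xi_t-z)$. The following closedness property also holds:
\begin{itemize}
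\item[$(*)$] If $(x_k,z_k)\to(x,z)$ in $O$ and $\xi^k$ is optimal for $(x_k,z_k)$, then a subsequence of $\xi^k$ converges uniformly to an optimal trajectory for $(x,z)$.
\end{itemize}
Indeed, an optimal control for $(x,z)$ has a strictly feasible trajectory, so its cost is continuous in the data at $(x,z)$. The upper limit of the optimal costs is thus at most the optimal cost at $(x,z)$. Lemma~\ref{lem:compact} then gives $(*)$, as the terminal costs converge uniformly on $\{|y|\le b\}$.

\emph{[Optimal trajectories at the origin]} Let $u^*$ be optimal for $x=z=0$, with trajectory $\xi^*$, costate $p^*$, and action $\beta^*$. Since $h'(0)<-\lambda(P)$, the second variation of $\bar J(0,\cdot)$ at zero takes a negative value. Hence $f(P)<\bar J(0,0)$, and $\xi^*\not\equiv0$. Backward uniqueness in \eqref{eq:ham} gives $y^*\doteq\xi_t^*\ne0$. By \eqref{eq:growth}, $\Sigma=y^*y^{*\top}$ and every optimal trajectory ends at $\pm y^*$. Backward uniqueness and symmetry now show that the optimal trajectories are exactly $\pm\xi^*$.

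Further, $\xi^*$ does not vanish on any interval $[0,\tau]$ with $\tau>0$. If it did, \eqref{eq:ham} would give $B^\top\exp(-A^\top s)p^*_0=0$ on that interval, and hence for all $s$ by analyticity. Then $(0,\exp(-A^\top s)p_0^*)$ would solve \eqref{eq:ham} on $[0,t]$, forcing $\xi^*\equiv0$. There are consequently times $s_j\downarrow0$ and a unit vector $\bar e$ with $\xi^*_{s_j}/|\xi^*_{s_j}|\to\bar e$.

\emph{[Two optimal trajectories]} By $(*)$, $O$ may be shrunk so that $\ip{y^*}{\xi_t}\ne0$ for every optimal trajectory with data in $O$. Call the trajectory positive or negative according to this sign. Consider targets $z=\sigma P^{-1}y^*$, for which $\Psi(y)=\half\ip y{Py}-\sigma\ip{y^*}y$ up to a constant. Fix a large integer $k$. For $x=0$, comparing $\xi$ with $-\xi$ shows that all optimal trajectories are positive at $\sigma=1/k$ and negative at $\sigma=-1/k$. By $(*)$, the same holds for $x=\eps_k\bar e$ with some $\eps_k\in(0,1/k)$. For this $x$, the set of $\sigma\in[-1/k,1/k]$ admitting a positive optimal trajectory, and the set admitting a negative one, are closed by $(*)$. They are nonempty and cover the interval, so they share a point $\sigma_k$.

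Let $\xi^{k,\pm}$ be positive and negative optimal trajectories for these data, and let $\beta^k$ be their common action. By $(*)$, $\xi^{k,\pm}\to\pm\xi^*$ and $\beta^k\to\beta^*$ uniformly. The average $\zeta^k\doteq\half(\xi^{k,+}+\xi^{k,-})$, with the averaged costate $r^k$, solves \eqref{eq:ham} for $\beta^k$, and
\[
\zeta_0^k=\eps_k\bar e,\qquad r_t^k=P\zeta^k_t-\sigma_ky^*,\qquad\ip{\zeta^k_s}{\xi_s^{k,+}-\xi_s^{k,-}}=0\quad\text{for all }s.
\]
The last identity expresses the equality of norms. As $\zeta^k\not\equiv0$, the number $|\zeta^k_t|+|\sigma_k|$ is positive. Divide $(\zeta^k,r^k,\sigma_k)$ by it and pass to a subsequence. By continuous dependence in \eqref{eq:ham}, there is a uniform limit $(\delta,r,\sigma)$, in which $(\delta,r)$ solves \eqref{eq:ham} for $\beta^*$ and
\begin{equation}\label{eq:limit}
\delta_0\in\R\bar e,\qquad r_t=P\delta_t-\sigma y^*,\qquad\ip{\delta_s}{\xi_s^*}=0\ \text{ for all }s,\qquad|\delta_t|+|\sigma|=1 .
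\end{equation}

\emph{[Contradiction]} Dividing $\ip{\delta_{s_j}}{\xi^*_{s_j}}=0$ by $|\xi^*_{s_j}|$ and letting $j\to\infty$ gives $\ip{\delta_0}{\bar e}=0$, so $\delta_0=0$. By \eqref{eq:ham}, $\ip{r_s}{\xi_s^*}-\ip{p_s^*}{\delta_s}$ is constant. It equals $0$ at $s=0$ and $-\sigma|y^*|^2$ at $s=t$, so $\sigma=0$.

Return to $x=z=0$ and set $\tilde u\doteq-\frac1\kappa B^\top r$. For every $\eps\in\R$, the control $u^*+\eps\tilde u$ has trajectory $\xi^*+\eps\delta$ and satisfies \eqref{eq:adjoint} for $\beta^*$. Thus $J(0,\cdot,\beta^*)$ is stationary, and so constant, along this line, with value $f(P)$. Writing $\rho_s\doteq|\xi_s^*|^2$, orthogonality in \eqref{eq:limit} gives $|\xi_s^*+\eps\delta_s|^2=\rho_s+\eps^2|\delta_s|^2$. Therefore, as $\eps\to0$,
\[
\bar J(0,u^*+\eps\tilde u)-f(P)=\half\int_0^t\bigl[h(\rho_s+\eps^2|\delta_s|^2)-h(\rho_s)-\eps^2h'(\rho_s)|\delta_s|^2\bigr]ds=O(\eps^4).
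\]
Comparison with \eqref{eq:growth} yields $y^*\delta_t^\top+\delta_ty^{*\top}=0$, and hence $\delta_t=0$. Together with $\sigma=0$, this contradicts \eqref{eq:limit}.
\end{proof}

\section{Illustrative examples}\label{sec:examples}

{\bf Case I:} \emph{Motion among spherical obstacles.} Let the state be $y=(y^1,\dots,y^r)$ with $y^i\in\R^\nu$, and let the dynamics act identically on each spatial coordinate, so that $A_s=A^0_s\otimes I_\nu$ and $B_s=B_s^0\otimes I_\nu$. Given a subspace $L\subset\R^\nu$, let $\cS_L$ consist of the functions
\[
q(y)=\half\sum_{i,j}S_{ij}\ip{y^i}{y^j}+\sum_i\ip{c^i}{y^i}+c_0,\qquad S=S^\top,\quad c^i\in L,\quad c_0\in\R.
\]
The $i$th block of $\nabla q(y)$ is $\sum_jS_{ij}y^j+c^i$, from which invariance follows. If the projections of $y^1,\dots,y^r$ onto $L^\perp$ are independent, then $\nabla q(y)=0$ forces $S=0$ and $c^i=0$. If they are dependent, then $\sum_ja_jy^j=c\in L$ for some $a\ne0$, and $\tilde y\mapsto|\sum_ja_j\tilde y^j-c|^2$ is a nonconstant member of $\cS_L$ with zero gradient at $y$. Hence
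\begin{equation}\label{eq:dimension}
\cS_L\text{ has full rank}\quad\Longleftrightarrow\quad\nu\ge r+\dim L .
\end{equation}

Consider a point mass in $\R^3$ with position $y^1$, velocity $y^2$, and acceleration $u$, subject to
\[
|y^1-c_i(s)|\ge R_i(s),\quad i=1,\dots,N,\qquad v_{\min}\le|y^2|\le v_{\max}.
\]
Let the $C^1$ centers $c_i$ move along a common line $L$ through the origin, let the radii be $C^1$, and let $\Psi(y)=p_1|y^1-z|^2+p_2|y^2|^2$ with $z\in L$ and $p_1,p_2\ge0$. After squaring, the constraints read $g\ge0$ with components in $\cS_L$, and \eqref{eq:dimension} holds. By Theorem~\ref{thm:value}, this nonconvex problem with hard constraints equals the lower value of its game, for any number of obstacles, any horizon, and any initial state. With the barrier $\Phi(\omega)=\sum_i1/\omega_i$ on the open positive orthant, Theorem~\ref{thm:feedback} gives the unique global optimum at every strictly feasible state whose position and velocity, together with $L$, span $\R^3$. The same conclusions hold for a velocity controlled point in $\R^3$ whose obstacle centers and target lie in a plane $L$, the feedback result applying off that plane. For a point mass in $\R^2$ and a line $L$, \eqref{eq:dimension} fails, and Theorem~\ref{thm:rank} provides barriers built from $\cS_L$ that have a gap.

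\medskip\noindent
{\bf Case II:} \emph{The radial problem with $A=0$ and $B=I$.} The quotient \eqref{eq:lambda} is minimized by $\sin(\vartheta s)$ times an eigenvector for the least eigenvalue $p_{\min}$ of $P$, where $\vartheta$ is the least positive root of
\[
\kappa\vartheta\cos(\vartheta t)+p_{\min}\sin(\vartheta t)=0 .
\]
Thus $\lambda(P)=\kappa\vartheta^2$. By Theorem~\ref{thm:threshold}, for almost every positive definite $P$, the two values agree for all $x,z$ if and only if $K+\phi'(0)\ge-\kappa\vartheta^2$. Suppose instead that $P$ is a multiple of $I$ and $n\ge2$. Case~I then applies with $r=1$ and $L=\R z$, so the values agree for every $K$, $x$, and $z$. The exceptional set in Theorem~\ref{thm:threshold}\,\emph{(ii)} therefore cannot be removed.

\section{Conclusions}\label{sec:conc}

The game representation of a state constrained regulator problem remains exact without convexity when the data lie in an invariant space of quadratics of full rank. For controllable plants, this condition characterizes the invariant spaces on which every barrier gives equal upper and lower values, although an individual barrier may have no gap when it fails. For a barrier on a ball and a generic terminal weight, the criterion is instead $K+\phi'(0)\ge-\lambda(P)$. Where the values agree and the barrier has an open domain, strict feasibility is equivalent to the existence of a saddle point for the exact game. For differentiable barriers and regular states, that saddle point is computed from a uniquely solvable TPBVP.

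\appendix

\section{Proofs of Lemmas \ref{lem:trunc} and \ref{lem:DRE}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:trunc}]
\emph{(i)} The maximum in \eqref{eq:trunc} is attained and finite, since $\Theta$ is proper and closed, and is finite at $\beta^0$. Thus $\Phi^M$ is a maximum of affine functions with slopes of norm at most $M$, and each active slope is a subgradient. Convergence follows from $\Phi=\Theta^*$.

\emph{(ii)} If $\beta\in\partial\Phi(\omega)$ and $|\beta|\le M$, then $\Phi(\omega)=\ip\beta\omega-\Theta(\beta)\le\Phi^M(\omega)\le\Phi(\omega)$, so $\beta$ is a maximizer in \eqref{eq:trunc}. On a compact subset of the interior of $\dom\Phi$, the subdifferentials of $\Phi$ are nonempty and uniformly bounded \cite[Theorem~24.7]{R70}.

\emph{(iii)} The inequality $J\le\bar J^M$ holds pointwise in the integrand. For the converse, let $M$ be finite, fix $\eps>0$, and partition $[0,t]$ into intervals on which $\omega_s\doteq g(s,\xi_s)$ varies by at most $\eps$. On each interval, let $\beta$ be a maximizer in \eqref{eq:trunc} for the value of $\omega$ at the left endpoint. Then $\ip{\beta_s}{\omega_s}-\Theta(\beta_s)\ge\Phi^M(\omega_s)-2M\eps$, so $J(x,u,\beta)\ge\bar J^M(x,u)-2M\eps t$. The case $M=\infty$ follows by monotone convergence.
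\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:DRE}]
Suppose that $v$ exists on $[0,t]$, and let $P_s$ be the Hessian of $v_s$. The terms of second order in \eqref{eq:square} give $H^\beta(u)=\kappa\|\tilde u\|^2$, where $\tilde u_s\doteq u_s+\frac1\kappa B_s^\top P_s\eta_s$ and $\eta=\chi(0,u)$. Since $\dot\eta_s=(A_s-\frac1\kappa B_sB_s^\top P_s)\eta_s+B_s\tilde u_s$ and $\eta_0=0$, it follows that $\|u\|\le C\|\tilde u\|$. Hence $H^\beta$ is coercive.

Conversely, let $H^\beta\ge c\|\cdot\|^2$ with $c>0$. Extending controls on $[\tau,t]$ by zero shows that the second variation of $J_\tau(y,\cdot)$ satisfies the same bound. Therefore
\[
J_\tau(y,u)\ge\tfrac c2\|u\|^2-C(1+|y|)\|u\|-C(1+|y|^2),
\]
with $C$ independent of $\tau$. This gives $-C(1+|y|^2)\le v_\tau(y)\le w_\tau(y)$ throughout the interval of existence. So $v_\tau$ is bounded in $\cQ$, and cannot escape.
\end{proof}

\end{document}
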